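# Exact Dichotomy Criteria for Higher-Order Laplacian Differential Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proskurnikov and Cao proved that, for bounded weights, every bounded solution of $\dot x\le -L(t)x$ converges to consensus if the graph is uniformly strongly connected, and converges if the graph is cut-balanced. We study the inequality $p(d/dt)x\le -L(t)x$, where $p(s)=sq(s)$, the polynomial $q$ is Hurwitz, $q(0)=1$, and the weighted in-degrees are at most $d$. Suppose that $d/(p+d)$ is stable and has a non-negative impulse response. Then all bounded solutions converge if and only if the graph is approximately reciprocal. They all converge to consensus if and only if the graph is also infinitely strongly connected. If the condition on $d/(p+d)$ fails, convergence fails on a uniformly strongly connected graph with two nodes. For every $K>1$, it also fails on a sufficiently large graph whose opposite weights differ by a factor of at most $K$. For the classes of weight-balanced and undirected graphs we find the exact, weaker conditions on $p$ and $d$. For $\mu\ddot x+\dot x\le -L(t)x$ and networks of unrestricted size, the sharp threshold is $\mu d=1/2$ on undirected graphs and $\mu d=1/4$ as soon as any asymmetry ratio $K>1$ is allowed.

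**Keywords:** multi-agent systems, consensus, differential inequality, time-varying graph.

## 1. Introduction

Many coordination algorithms and opinion models are built on the Laplacian flow $\dot x=-L(t)x$, where $L(t)$ is the Laplacian of the interaction graph. Proskurnikov and Cao [1] observed that several of them, including target aggregation, optimal consensus and the Altafini model, can be analyzed through the single inequality
$$\dot x(t)\le -L(t)x(t).\tag{1}$$
Their main theorem concerns *consensus dichotomy*: every solution is unbounded or converges to consensus. For bounded weights, uniform strong connectivity is sufficient for this property and infinite strong connectivity is necessary. On cut-balanced graphs the necessary condition is also sufficient. The paper leaves a gap between the two conditions for general graphs, and it names inequalities of second and higher order as a further problem.

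Later work weakened the sufficient conditions. Proskurnikov and Calafiore [2] treat (1), with delays allowed, under repeated strong connectivity or non-instantaneous type-symmetry. Discrete-time inequalities are studied under a reciprocity assumption in [3]. For the first-order equation, Parasnis, Franceschetti and Touri [4] showed that a uniformly positive absolute probability sequence exists exactly when the graph is *approximately reciprocal*. This condition relaxes those of [5,6].

Here we consider the inequality of arbitrary order
$$p(D)x(t)\le -L(t)x(t),\qquad D=\frac{d}{dt}.\tag{2}$$
Each agent is an integrator in series with the same stable filter, and the degrees are bounded. We determine exactly which such agents satisfy the two dichotomy theorems of [1] (Theorem 3). For these agents, we replace the graph conditions of [1] by a necessary and sufficient one (Theorem 1). In particular, this closes the gap for (1). We also determine the strictly larger classes of agents for which dichotomy holds on all weight-balanced graphs and on all undirected graphs, including every critical case (Theorem 4).

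Our conditions on the agents have well-known relatives in the theory of equations. A non-negative impulse response and a frequency gain of at most one are the classical tests for $L_\infty$ and $L_2$ string stability [7]. Sufficient consensus conditions of circle-criterion type appear in [8], and size-independent damping thresholds for static rings in [9]. Specially designed higher-order protocols on switching digraphs are studied in [10]. These works do not address the inequality (2), whose residual is unknown and may be unbounded.

Section 2 fixes the notation and Section 3 states the criteria. Examples and an application follow in Section 4, the proofs in Section 5, and open questions in Section 6.

## 2. Preliminaries and notation

Inequalities between vectors are entrywise, and so are expressions such as $x^2$ and $\phi(x)$. We write $|x|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones and $\mathbf 1_S$ for the indicator vector of a set $S$. A polynomial is *Hurwitz* if it has no roots with $\operatorname{Re}s\ge0$. Convolution is defined by
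$$(h*v)(t)=\int_0^\infty h(r)v(t-r)\,dr.$$
Unless stated otherwise, functions on $[0,\infty)$ are extended by zero, and $L_1$, $L_2$ refer to $[0,\infty)$.

A graph on $N\ge2$ nodes is given by locally integrable weights $a_{ij}(t)\ge0$ with $a_{ii}=0$. Its Laplacian and its flow into a set $S$ of nodes are
$$(Lx)_i=\sum_j a_{ij}(x_i-x_j),\qquad \alpha_S(t)=\sum_{i\in S,\ j\notin S}a_{ij}(t).$$
The graph is called

- *uniformly strongly connected* (USC) if there are $\ell,\delta>0$ such that, for every $t$, the arcs with $\int_t^{t+\ell}a_{ij}\ge\delta$ form a strongly connected graph;
- *infinitely strongly connected* (ISC) if the arcs with $a_{ij}\notin L_1$ form a strongly connected graph, or equivalently if $\alpha_S\notin L_1$ for every non-empty proper $S$;
- *$K$-cut-balanced* if $\alpha_S(t)\le K\alpha_{S^c}(t)$ for all $S,t$, and *weight-balanced* if this holds with $K=1$;
- *$K$-type-symmetric* if $a_{ij}(t)\le Ka_{ji}(t)$ for all $i,j,t$, and *undirected* if this holds with $K=1$.

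A $K$-type-symmetric graph is $K$-cut-balanced. Following [4], we call a graph *approximately reciprocal* if there are $K\ge1$ and $\beta\ge0$ such that
$$\int_I\alpha_S\,dt\le K\int_I\alpha_{S^c}\,dt+\beta\quad\text{for all }S\text{ and all bounded intervals }I.\tag{3}$$
Cut-balanced graphs satisfy (3). So do USC graphs with bounded weights: for non-empty proper $S$, the left side is $O(|I|)$, while $\int_I\alpha_{S^c}\ge\delta(|I|/\ell-1)$.

## 3. Dichotomies of higher-order differential inequalities

The theorems of this section are proved in Section 5. The following assumption holds throughout.

**Assumption.** The real polynomial $p(s)=sq(s)=\sum_{k=1}^np_ks^k$ has degree $n\ge1$, where $q$ is Hurwitz and $q(0)=1$. A number $d>0$ is fixed.

A graph is *admissible* if $\sum_ja_{ij}(t)\le d$ for all $i,t$. Statements about every admissible graph range over all $N\ge2$.

A *solution* of (2) is a function $x:[0,\infty)\to\mathbb R^N$ with locally absolutely continuous $x^{(n-1)}$ whose *residual* $f=-Lx-p(D)x$ is non-negative almost everywhere. We call the solution bounded if $x$ is bounded; nothing is assumed about its derivatives. As in [1], the inequality is *dichotomic* if every bounded solution converges, and *consensus dichotomic* if, moreover, every limit is a multiple of $\mathbf 1$.

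Put $T(s)=1+p(s)/d$ and $W(t)=I-L(t)/d$. For an admissible graph, $W(t)$ is a stochastic matrix, and (2) takes the form
$$T(D)x=Wx-f/d,\qquad f\ge0.\tag{4}$$
Let $h$ be the impulse response of $1/T(s)$. We use three conditions on the pair $(p,d)$.

- **(C1)** $T$ is Hurwitz and $h(t)\ge0$ for all $t\ge0$.
- **(C2)** For every real $\omega\ne0$, one has $|T(\mathrm i\omega)|\ge1$, and $T(\mathrm i\omega)$ is not a root of unity.
- **(C3)** For every real $\omega\ne0$, one has $|T(\mathrm i\omega)|\ge1$ and $T(\mathrm i\omega)\ne-1$.

Under (C1), $h$ is a probability density, so $|1/T(\mathrm i\omega)|<1$ for $\omega\ne0$. Hence (C1) $\Rightarrow$ (C2) $\Rightarrow$ (C3).

**Theorem 1.** *Let (C1) hold and let the graph be admissible.*

1. *The inequality (2) is dichotomic if and only if the graph is approximately reciprocal. In that case every bounded solution satisfies*
$$f\in L_1,\qquad a_{ij}(x_j-x_i)^2\in L_1\quad\text{for all }i,j.\tag{5}$$
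2. *The inequality (2) is consensus dichotomic if and only if the graph is approximately reciprocal and ISC.*

For $p(s)=s$ we have $h(t)=de^{-dt}$, so (C1) holds for every $d$. In this case the change of time $t\mapsto\int_0^t(1+\sum_{i,j}a_{ij})$ makes the weights bounded. It preserves the form of (1), condition (3) and ISC. This gives the following.

**Corollary 2.** *For arbitrary locally integrable weights, (1) is dichotomic if and only if the graph is approximately reciprocal. It is consensus dichotomic if and only if the graph is approximately reciprocal and ISC.*

Condition (C1) cannot be weakened, even for graphs that are arbitrarily close to undirected.

**Theorem 3.** *Fix any $K>1$. The following are equivalent.*

1. *Condition (C1) holds.*
2. *The inequality (2) is consensus dichotomic for every admissible USC graph.*
3. *The inequality (2) is dichotomic for every admissible $K$-cut-balanced graph.*

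*If (C1) fails, then (2) has a non-constant periodic solution on some admissible periodic USC graph with two nodes. It also has one on some admissible periodic USC graph that is $K$-type-symmetric, with $N$ depending on $p,d,K$.*

At $K=1$ the answer changes.

**Theorem 4.**

1. *The inequality (2) is dichotomic for every admissible weight-balanced graph if and only if (C2) holds.*
2. *It is dichotomic for every admissible undirected graph if and only if (C3) holds.*

*When the relevant condition holds, every bounded solution on such a graph satisfies (5), and consensus dichotomy is equivalent to ISC. When it fails, a non-constant periodic solution exists on a graph of the relevant class that is strongly connected at all times.*

**Remark.** For $n=1$ and cut-balanced graphs, [1] also proves $a_{ij}(x_j-x_i)\in L_1$, which is stronger than the second part of (5). We do not claim this in our more general setting.

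## 4. Examples and applications

### 4.1. Agents with inertia

Let $p(s)=\mu s^2+s$ with $\mu>0$. The response $h$ is non-negative exactly when $\mu s^2+s+d$ has real roots. Also,
$$d^2\big(|T(\mathrm i\omega)|^2-1\big)=\omega^2(\mu^2\omega^2+1-2\mu d).$$
Theorems 3 and 4 therefore give the following thresholds for $\mu\ddot x+\dot x\le-L(t)x$.

| Class of admissible graphs | Dichotomy holds on the whole class if and only if |
|---|---|
| USC (even with $N=2$) | $\mu d\le1/4$ |
| $K$-cut-balanced or $K$-type-symmetric, for any fixed $K>1$ | $\mu d\le1/4$ |
| weight-balanced or undirected | $\mu d\le1/2$ |

### 4.2. Agents and graphs outside the earlier criteria

Take $p(s)=s(s^2+3s+4)/4$ and $d=1/2$. Then $T(s)=(s+1)(s^2+2s+2)/2$ and $h(t)=2e^{-t}(1-\cos t)$, so (C1) holds. This response vanishes at $t=2\pi$. A non-zero response $c^\top e^{Mt}b$ with $b,c\ge0$ and $M$ Metzler is positive for all $t>0$. Thus this agent cannot be replaced by a finite network of first-order averaging nodes.

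Next, let the three arcs of a directed cycle on $\{1,2,3\}$ be active in turn, each with unit weight for one unit of time. Join node 4 to node 1 by an undirected edge of weight $1/(1+t)$. This graph is ISC and satisfies (3) with $K=1$, so (1) is consensus dichotomic. The graph is not USC, cut-balanced or non-instantaneously type-symmetric. Nor is it repeatedly strongly connected over intervals of bounded total weight. Hence the criteria of [1,2] do not apply to it.

### 4.3. The Altafini model with higher-order agents

Let $b_{ij}(t)$ be measurable weights of either sign, with $b_{ii}=0$, and consider
$$p(D)\xi_i=\sum_j\big(b_{ij}\xi_j-|b_{ij}|\xi_i\big).\tag{6}$$
The case $p(s)=s$ is treated in [1] on USC graphs and on cut-balanced ISC graphs.

**Corollary 5.** *Let (C1) hold. Suppose that the graph $a_{ij}=|b_{ij}|$ is approximately reciprocal and ISC, with in-degrees at most $d'<d$. Then, for every solution of (6), the moduli $|\xi_i(t)|$ have a common finite limit.*

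*Proof.* The function $\zeta=T(D)\xi$ satisfies $|\zeta_i|\le\sum_jW_{ij}|\xi_j|$, so $\zeta^2\le W\xi^2$. By controllability, $\zeta$ has a bounded extension to $t<0$ for which $\xi=h*\zeta$ on $[0,\infty)$. Let $M$ bound the entries of $\zeta$ in modulus on $t<0$. The function $e=\max(0,\max_i|\xi_i|-M)$ satisfies $e(t)\le\|h\|_\infty\int_0^te$. So $e=0$, and $\xi$ is bounded.

Put $x=h*\zeta^2$. Jensen's inequality gives $x\ge\xi^2$. Hence the residual of $x$ satisfies
$$f=d(Wx-\zeta^2)\ge dW(x-\xi^2)\ge(d-d')(x-\xi^2)\ge0.$$
By Theorem 1, $x\to c\mathbf 1$ and $x-\xi^2\in L_1$. The function $x-\xi^2$ is also Lipschitz, so it tends to zero. ∎

## 5. Proofs of the main results

All graphs in this section are admissible. The *state* of a function $y$ is $\bar y=(y,\dot y,\dots,y^{(n-1)})$.

We use the following standard facts for Hurwitz $T$. The response $h$ is analytic, decays exponentially together with its derivatives, and satisfies $\int_0^\infty h=1$. If $T(D)y=g$ and $\sup_t\int_t^{t+1}|g|<\infty$, then $\bar y$ is bounded. If $g\in L_1$, then $\bar y\in L_1$ and $\bar y(t)\to0$.

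**Lemma 6.** *If $p(\mathrm i\omega)\notin[-d,0)$ for all real $\omega$, then $p+\lambda$ is Hurwitz for every $\lambda\in(0,d]$. In particular, (C3) implies that $T$ is Hurwitz.*

*Proof.* For small $\lambda>0$, one root is $-\lambda+o(\lambda)$ and the others are close to the roots of $q$. By hypothesis, no root meets the imaginary axis as $\lambda$ increases to $d$. Finally, $p(\mathrm i\omega)\in[-d,0)$ means $T(\mathrm i\omega)\in[0,1)$, which (C3) excludes. ∎

Our main tool is the adjoint equation
$$p(-D)\pi=-L^\top\pi,\qquad\text{equivalently}\qquad T(-D)\pi=u,\quad u:=W^\top\pi.\tag{7}$$
Put $m=q(-D)\pi$, so that $\dot m=L^\top\pi$. For a solution $\pi$ of (7), differentiation gives the Lagrange identity
$$\frac d{dt}\Gamma[\pi,y]=\pi^\top\big(p(D)y+Ly\big),\qquad \Gamma[\pi,y]:=\sum_{k=1}^np_k\sum_{l=0}^{k-1}(-1)^l\pi^{(l)\top}y^{(k-1-l)}.\tag{8}$$
The terms of $\Gamma$ in which $y$ is not differentiated sum to $m^\top y$. Those in which $\pi$ is not differentiated sum to $\pi^\top q(D)y$.

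If $T$ is Hurwitz, every bounded solution of (7) on $[0,\infty)$ satisfies
$$\pi^{(k)}(t)=(-1)^k\int_0^\infty h^{(k)}(r)u(t+r)\,dr,\qquad0\le k<n.\tag{9}$$
Indeed, for $k=0$ the two sides differ by a bounded solution of $T(-D)z=0$, which must vanish. The other cases follow by differentiation, since $h^{(k)}(0)=0$ for $k\le n-2$.

### 5.1. A common convergence argument

For a bounded solution $x$ of (2), define
$$v=Wx,\qquad y=h*v,\qquad w=y-x,\qquad V=\sum_{i,j}W_{ij}(x_j-v_i)^2.\tag{10}$$
The next lemma adapts two first-order ideas: weighting by absolute probabilities [11], and deducing convergence in distribution from convergence of moments [12].

**Lemma 7.** *Let $T$ be Hurwitz. Suppose that (7) has a bounded solution with $\inf_{i,t}\pi_i>0$ and $\inf_{i,t}m_i>0$. Let $x$ be a bounded solution of (2).*

*(a) The states $\bar x,\bar y$ are bounded, $f,w\in L_1$, and $w(t)\to0$.*

*(b) If $V\in L_1$ and $v-y\in L_2$, then $x$ converges and (5) holds.*

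*Proof.* (a) Let $\chi\ge0$ be smooth, supported in $(-1,2)$, and equal to 1 on $[0,1]$. Write $\chi_t=\chi(\cdot-t)$. For $t\ge1$, integration by parts gives
$$0\le\int_t^{t+1}f_i\le\int\chi_tf_i=-\int\chi_t(Lx)_i-\int x_i\,p(-D)\chi_t.$$
The right side is bounded in $t$. By (4), $\bar x$ is bounded, and so is $\bar y$. By (9), $\Gamma[\pi,x]$ is bounded. Its derivative is $-\pi^\top f$, so $f\in L_1$. The claims about $w$ follow from $T(D)w=f/d$.

(b) We have $q(D)\dot y=d(v-y)\in L_2$ with $q$ Hurwitz. Therefore $\dot y,\dots,y^{(n)}\in L_2$, and $\dot y,\dots,y^{(n-1)}$ tend to zero. Writing $y_j-y_i=w_j+(x_j-v_i)+(v_i-y_i)$ shows that $a_{ij}(y_j-y_i)^2\in L_1$. Since $w\in L_2$, this proves (5). Moreover,
$$p(D)y+Ly=-dWw\in L_1.$$

Let $\phi$ be a polynomial. As $\bar y$ is bounded, the chain rule and Taylor's formula give
$$\big(p(D)\phi(y)+L\phi(y)\big)_i=\phi'(y_i)\big(p(D)y+Ly\big)_i+O\Big(\sum_{k=1}^{n-1}|y^{(k)}|^2+\sum_ja_{ij}(y_j-y_i)^2\Big).$$
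The right side is integrable, so $\Gamma[\pi,\phi(y)]$ converges by (8). Hence $\sum_im_i\phi(y_i)$ converges for every polynomial $\phi$.

The positive measures $\sum_im_i(t)\delta_{y_i(t)}$ have bounded mass and are supported in a fixed compact interval. They therefore converge weakly to a finite measure. Every limit point of $y_i(t)$ is an atom of this measure, of mass at least $\inf m_i>0$. So $y_i$ has finitely many limit points. The limit set of a bounded continuous function is an interval, so $y_i$ converges. Thus $x=y-w$ converges. ∎

**Lemma 8.** *Consensus dichotomy implies ISC. Conversely, on an ISC graph, a convergent solution satisfying (5) converges to consensus.*

*Proof.* Suppose that $\alpha_S\in L_1$ for a non-empty proper $S$. Let $\eta$ solve $p(D)\eta=\alpha_S$. Then $q(D)\eta$ is bounded, and hence so is $\eta$. The bounded function $x=\mathbf 1_S-\eta\mathbf 1$ satisfies
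$$p(D)x=-\alpha_S\mathbf 1\le-L\mathbf 1_S=-Lx,$$
and it does not approach consensus. For the converse, (5) forces $x_i$ and $x_j$ to have equal limits whenever $a_{ij}\notin L_1$. ∎

### 5.2. The adjoint equation under (C1)

Assume (C1). Call a solution of (7) *stochastic* if $\pi\ge0$ and $\mathbf 1^\top\pi\equiv1$. Then $0\le u_i\le1$ and $\mathbf 1^\top m\equiv1$.

Put $H(r)=\int_r^\infty h$. The functions $q(D)h$ and $dH$ both have derivative $-dh$ and vanish at infinity, so they coincide. By (9),
$$m(t)=d\int_0^\infty H(r)u(t+r)\,dr\ge0.\tag{11}$$

**Lemma 9.** *There are a constant $C_0$ and, for each $c>0$, a constant $\gamma(c)>0$, all independent of the graph, with the following properties. Every stochastic solution satisfies $\pi_i\le C_0m_i$. If $m_i(t)\ge c$, then*
$$\pi_i(t)\ge\gamma(c),\qquad\int_0^\infty h(r)h(r+\rho)u_i(t+r)\,dr\ge\gamma(c)\quad\text{for all }\rho\in[0,1].\tag{12}$$

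*Proof.* The translates of $h$ lie in the finite-dimensional space of solutions of $T(D)z=0$. Equivalence of norms gives $h(r)\le C\int_r^{r+1}h\le CH(r)$. With (9) and (11), this proves the first claim.

Choose $r_*$ with $d\int_{r_*}^\infty H\le c/2$. Since $H\le1$, (11) yields $\int_0^{r_*}u_i(t+r)\,dr\ge c/(2d)$. The zeros of $h$ are isolated. So, for some $\eta\in(0,1)$, the set $Z=\{r\in[0,r_*+1]:h(r)<\eta\}$ has measure at most $c/(8d)$. Removing $Z\cup(Z-\rho)$ from $[0,r_*]$ leaves an integral of at least $c/(4d)$. Hence (12) holds with $\gamma(c)=\eta^2c/(4d)$. ∎

We now construct a stochastic solution. For $\tau>0$, set the weights to zero after time $\tau$, and let $\pi^\tau$ be the solution of (7) that equals $\mathbf 1/N$ on $[\tau,\infty)$. Since $p(-D)\mathbf 1^\top\pi^\tau=0$, its entries sum to one. By (9), the function $e=\sum_i\max(0,-\pi_i^\tau)$ satisfies $e(t)\le\|h\|_\infty\int_t^\tau e$. So $e=0$, and $\pi^\tau$ is stochastic.

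By (9), the states of $\pi^\tau$ are bounded uniformly in $\tau$. Fix a sequence $\tau\to\infty$ along which the states at time 0 converge. Along it, $\pi^\tau$ and its state converge locally uniformly to a stochastic solution for the original graph. In Sections 5.2–5.4, $\pi$ denotes this solution.

For $n=1$, the next lemma is essentially the result of [4]. The proof given here is different and covers all $n$.

**Lemma 10.** *One has $\inf_{i,t}m_i(t)>0$ if and only if the graph is approximately reciprocal.*

*Proof.* From $\dot m=L^\top\pi$ we obtain
$$\frac d{dt}\sum_{i\in S}m_i=\sum_{i\in S,\,j\notin S}\pi_ia_{ij}-\sum_{i\notin S,\,j\in S}\pi_ia_{ij}.\tag{13}$$
If all $m_i\ge c$, then $\gamma(c)\le\pi_i\le1$. Integrating (13) gives $\gamma(c)\int_I\alpha_S\le\int_I\alpha_{S^c}+1$, which is (3).

Conversely, assume (3). It suffices to bound $m^\tau=q(-D)\pi^\tau$ from below on $[0,\tau]$, uniformly in $\tau$. Sort its entries as $m_{(1)}\le\dots\le m_{(N)}$. Then $m_{(N)}\ge1/N$. Suppose inductively that $m_{(k+1)}\ge c$ on $[0,\tau]$, where $c\in(0,1/N]$ is independent of $\tau$. Put
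$$\sigma=m_{(1)}+\dots+m_{(k)},\qquad\varepsilon=\min\Big\{\frac c2,\frac{\gamma(c)}{C_0K}\Big\}.$$
Suppose that $\sigma(t_0)<\varepsilon$. Since $\sigma(\tau)=k/N>\varepsilon$, there is a first time $t_1>t_0$ with $\sigma(t_1)=\varepsilon$. On $[t_0,t_1]$, exactly $k$ entries are at most $c/2$, and the others are at least $c$. By continuity, the set $S$ of the $k$ small entries does not change on this interval. Lemma 9 and (13), applied to $\pi^\tau$, give
$$\dot\sigma\le C_0\sigma\alpha_S-\gamma(c)\alpha_{S^c}\le C_0\sigma(\alpha_S-K\alpha_{S^c}).$$
By (3), $\varepsilon=\sigma(t_1)\le e^{C_0\beta}\sigma(t_0)$. Therefore $m_{(k)}\ge\sigma/k\ge\varepsilon e^{-C_0\beta}/k$ throughout $[0,\tau]$. This completes the induction. ∎

### 5.3. Proof of Theorem 1, sufficiency part

Assume (3). By Lemmas 9 and 10, $\pi$ satisfies the hypotheses of Lemma 7, and (12) holds for all $i,t$ with one constant $\gamma>0$. Let $x$ be a bounded solution. By Lemmas 7 and 8, it remains to show that $V\in L_1$ and $v-y\in L_2$.

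Put $z=h*v^2$ and $\Delta=z-y^2$. Since $h$ is a probability density, $\Delta_i$ is a variance:
$$\Delta_i(t)=\int_0^\infty\!\!\int_{-\infty}^th(t-s)h(t-s+\rho)\big(v_i(s)-v_i(s-\rho)\big)^2\,ds\,d\rho\ge0.\tag{14}$$
We have $p(D)z+Lz=d(v^2-Wz)$. Hence (8) gives
$$-\frac1d\,\frac d{dt}\Gamma[\pi,z]=u^\top\Delta+\sum_{i,j}\pi_iW_{ij}(x_j-v_i)^2+u^\top(y^2-x^2).$$
The function $\Gamma[\pi,z]$ is bounded, and the last term is integrable by Lemma 7(a). The other two terms are non-negative, so they are integrable too. Thus $V\in L_1$ and $u^\top\Delta\in L_1$.

Let $\Omega(\rho)=\|v-v(\cdot-\rho)\|_{L_2(\mathbb R)}\in[0,\infty]$. By (14), Tonelli's theorem and (12),
$$\gamma\int_0^1\Omega(\rho)^2\,d\rho\le\int_0^\infty u^\top\Delta\,dt<\infty.$$
The function $\Omega$ is even and subadditive. Averaging $\Omega(\rho)\le\Omega(\rho+r)+\Omega(r)$ over $r\in[0,1/2]$ shows that $\Omega$ is bounded on $[0,1/2]$. Hence $\Omega(\rho)\le C(1+\rho)$ for all $\rho\ge0$. By Minkowski's inequality,
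$$\|v-y\|_{L_2}\le\int_0^\infty h(\rho)\Omega(\rho)\,d\rho<\infty.\qquad∎$$

### 5.4. Proof of Theorem 1, necessity part

Lemma 8 shows that ISC is necessary for consensus dichotomy. Suppose now that (2) is dichotomic but (3) fails. We construct a bounded solution that does not converge.

By Lemma 10, $\inf_tm_i(t)=0$ for some $i$. Also $\dot m_i\le d\pi_i\le dC_0m_i$, so $m_i$ stays at zero if it ever vanishes. In either case there are times $t_k\to\infty$ with $m_i(t_k)\to0$. The same differential inequality gives
$$\varepsilon_k:=\int_{t_k}^{t_k+1}\pi_i\,dt\to0.$$

Let $g_k$ be the indicator function of $[t_k,t_k+1]$. Let $z^k$ solve $p(D)z+Lz=g_k\mathbf 1_{\{i\}}$ with zero initial state. Then $z^k=0$ on $[0,t_k]$, and
$$z^k=h*\big(Wz^k+g_k\mathbf 1_{\{i\}}/d\big).$$
This Volterra equation has a non-negative kernel. Successive approximation gives
$$0\le z^k\le\eta_k\mathbf 1,\qquad z_i^k(t_k+1)\ge c_1:=\frac1d\int_0^1h>0,$$
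where $p(D)\eta_k=g_k$ with zero initial state. The functions $\eta_k$ are translates of one bounded function, so $\eta_k\le C_1$.

Thus $-z^k$ is a bounded solution of (2), and it converges by assumption. Its derivatives up to order $n$ are bounded. By Barbalat's lemma, those of orders $1,\dots,n-1$ tend to zero. For $\tau>t_k+1$, integrating (8) with $\pi^\tau$ over $[0,\tau]$ gives
$$N^{-1}\mathbf 1^\top q(D)z^k(\tau)=\int_{t_k}^{t_k+1}\pi_i^\tau\,dt.$$
Letting $\tau\to\infty$ along the chosen sequence, we find $\mathbf 1^\top z^k(\infty)=N\varepsilon_k$.

We can therefore pass to a subsequence, indexed by $k\ge1$, such that $t_{k+1}>t_k+1$ and $z^k(t)\le2^{-k-1}c_1\mathbf 1$ for $t\ge t_{k+1}$. The locally finite sum $z=\sum_kz^k$ satisfies
$$0\le z\le(C_1+c_1/2)\mathbf 1,\qquad z_i(t_k)\le c_1/2,\qquad z_i(t_k+1)\ge c_1.$$
So $-z$ is a bounded solution of (2) without a limit, a contradiction. ∎

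### 5.5. Proof of Theorem 3

If (C1) holds, statements 2 and 3 follow from Theorem 1. Assume that (C1) fails.

Suppose first that $p(\mathrm i\omega)=-\lambda\in[-d,0)$ for some real $\omega$. Then the graph $a_{12}=a_{21}=\lambda/2$ and the solution $x=(\cos\omega t,-\cos\omega t)^\top$ provide both required examples.

Otherwise, by Lemma 6, $p+\lambda$ is Hurwitz for all $\lambda\in(0,d]$, and so $h$ takes a negative value. Put $\theta=1-1/K$. Choose $J=[r_0,r_1]$ with $0<r_0<r_1$ such that
$$h<0\ \text{ on }J,\qquad|J|\,\|h\|_\infty\le\theta/2.$$

**Step 1: two graphs with no stochastic adjoint solution.** The first graph has the following non-zero weights, where $a=d/(2+2K)$ and $1\le j<N$:
$$\begin{aligned}
&a_{Nj}=a_{jN}=d/(N-1)&&\text{for }0\le t<r_0,\\
&a_{N1}=a_{1N}=d&&\text{for }t\in J,\\
&a_{j,j+1}=a,\quad a_{j+1,j}=Ka&&\text{for }t>r_1.
\end{aligned}$$
It is admissible and $K$-type-symmetric. Suppose that $\pi$ is a stochastic solution of (7) on $[0,\infty)$.

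For $t>r_1$, the Laplacian is constant and diagonally similar to a symmetric matrix. Zero is a simple eigenvalue, and by Gershgorin's theorem the others lie in $(0,d]$. The equation $(p(-D)+\lambda)\zeta=0$ has no non-zero bounded solution on $[r_1,\infty)$ when $\lambda\in(0,d]$. When $\lambda=0$, its bounded solutions are constant. Hence $\pi=u=\pi^*$ for $t>r_1$, where $\pi^*$ is the stochastic vector with $\pi_j^*$ proportional to $K^{-j}$. In particular, $\pi_1^*\ge\theta$ and $\pi_N^*\le K^{1-N}$.

For $t\in J$, formula (9) gives
$$|\pi_1(t)-\pi_1^*|=\Big|\int_0^{r_1-t}h(r)\big(u_1(t+r)-\pi_1^*\big)\,dr\Big|\le\theta/2.\tag{15}$$
We have $0\le u_N\le1/(N-1)$ before $r_0$, then $u_N=\pi_1\ge\theta/2$ on $J$, and $u_N=\pi_N^*$ afterwards. Using (9) again,
$$\pi_N(0)\le\|h\|_{L_1}\Big(\frac1{N-1}+K^{1-N}\Big)+\frac\theta2\int_Jh.$$
Fix $N$ so large that the right side is negative. Then no stochastic solution exists.

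The second graph has two nodes, with $a_{21}\equiv d$, with $a_{12}=d$ on $J$, and with $a_{12}=0$ elsewhere. For $t>r_1$ its Laplacian has eigenvalues $0$ and $d$. A stochastic solution would therefore satisfy $\pi=u=(1,0)^\top$ there, and (15) would give $\pi_1\ge1/2$ on $J$. Here $u_2=\pi_1$ on $J$ and $u_2=0$ elsewhere. So $\pi_2(0)=\int_Jh\pi_1<0$, which is again impossible.

**Step 2: periodic graphs.** Take either graph, restrict it to $[0,\tau)$ with $\tau>r_1$, and extend it $\tau$-periodically. The result is USC. Let $\mathcal Z_\tau$ be the finite-dimensional space of $\tau$-periodic solutions of its adjoint equation. We claim that, for some $\tau$, this space has no non-zero non-negative element.

Suppose that such an element exists for every $\tau$. The sum of its entries is a periodic solution of $p(-D)\zeta=0$, hence constant. So the element can be normalized to be stochastic. By (9), the initial states of these solutions are bounded uniformly in $\tau$. A subsequential limit as $\tau\to\infty$ is a stochastic solution for the graph of Step 1. This contradiction proves the claim. Fix such a $\tau$.

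**Step 3: a periodic solution of the inequality.** The functionals $\pi\mapsto\int_0^\tau\pi^\top g$, with $g\ge0$ bounded and $\tau$-periodic, form a convex cone in the dual of $\mathcal Z_\tau$. If this cone were not the whole space, it would lie in a closed half-space. Some non-zero $\pi\in\mathcal Z_\tau$ would then satisfy $\int_0^\tau\pi^\top g\ge0$ for all $g\ge0$. This means $\pi\ge0$, contrary to Step 2.

Hence there is $g\ge0$ such that $f=\mathbf 1+g$ is orthogonal to $\mathcal Z_\tau$. By the Fredholm alternative for periodic linear systems, this orthogonality is equivalent to the existence of a $\tau$-periodic solution of $p(D)x+Lx=-f$.

This function solves (2). If it were constant, we would have $Lx\le-\mathbf 1$. That is impossible, because $(Lx)_i\ge0$ at a maximal entry $x_i$. ∎

### 5.6. Proof of Theorem 4, sufficiency part

We treat two cases together: (C2) with a weight-balanced graph, and (C3) with an undirected graph. In both, $W$ is doubly stochastic and $T$ is Hurwitz, so Lemma 7 applies with $\pi=m=\mathbf 1$. For a bounded solution $x$, we have $V=|x|^2-|v|^2$. By Lemmas 7 and 8, it suffices to prove that $V\in L_1$ and $p(D)y=d(v-y)\in L_2$.

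**Step 1: an energy identity.** Since $|T(\mathrm i\omega)|\ge1$, spectral factorization gives a real polynomial $R$ of degree $n$, with all roots in $\operatorname{Re}s\le0$, such that
$$T(s)T(-s)-1=R(s)R(-s).$$
We use a classical device of absolute stability theory [13]. If $A$ is a real polynomial of degree at most $n$ and $|A(\mathrm i\omega)|^2=\sum_kc_k\omega^{2k}$, then $|A(D)y|^2-\sum_kc_k|y^{(k)}|^2$ is the derivative of a quadratic form in $\bar y$. This follows by repeated integration by parts. Applying it to $T$ and $R$, and using $T(D)y=v$, we obtain a quadratic form $Q$ with
$$|R(D)y|^2+\frac d{dt}Q(\bar y)=|v|^2-|y|^2=-V+\big(|x|^2-|y|^2\big).$$
By Lemma 7(a), $Q(\bar y)$ is bounded and $|x|^2-|y|^2\in L_1$. Hence
$$V\in L_1,\qquad R(D)y\in L_2.\tag{16}$$
In the critical cases, $R$ has imaginary roots besides a simple root at zero. The next two steps show that $p(D)y\in L_2$ nevertheless.

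**Step 2: an estimate on the kernel of $R(D)$.** Let $\mathcal N$ be the finite-dimensional space of $\mathbb R^N$-valued solutions of $R(D)z=0$. For a permutation matrix $P$, define
$$\begin{aligned}
\Lambda_Pz&=T(D)z-Pz,&\nu&=N!&&\text{in the weight-balanced case},\\
\Lambda_Pz&=\big(T(D)z-Pz,\ PT(D)z-z\big),&\nu&=2&&\text{in the undirected case}.
\end{aligned}$$
In both cases, $\Lambda_Pz=0$ implies $(T(D)^\nu-1)z=0$.

Let $\lambda$ be a common root of $R$ and $T^\nu-1$. Then $T(\lambda)T(-\lambda)=1$, so $|T(-\lambda)|=1$. The maximum principle for $1/T$ shows that $|T|>1$ in the open right half-plane. Hence $\operatorname{Re}\lambda=0$. Now (C2) forces $\lambda=0$ in the first case. In the second case (C3) does the same, since $T(\mathrm i\omega)=1$ only at $\omega=0$.

Zero is a simple root of $T^\nu-1$, because $T'(0)=1/d$. So the greatest common divisor of $R$ and $T^\nu-1$ is $s$. Consequently, every $z\in\mathcal N$ with $\Lambda_Pz=0$ is constant and satisfies $p(D)z=0$. By finite dimensionality,
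$$\|p(D)z\|_{L_2[0,1]}\le C\|\Lambda_Pz\|_{L_2[0,1]}\qquad\text{for }z\in\mathcal N.$$

Moreover, $\|g\|_{L_2[0,1]}\le C\|g\|_{L_2(E)}$ for all $g\in\Lambda_P\mathcal N$ and all measurable $E\subset[0,1]$ with $|E|\ge1/N!$. Otherwise, compactness would give a non-zero $g\in\Lambda_P\mathcal N$ and such sets $E_k$ with $\int_{E_k}|g|^2\to0$. This is impossible, since $g$ is analytic and vanishes only on a null set.

By translation invariance, we conclude that
$$\|p(D)z\|_{L_2(I)}\le C\|\Lambda_Pz\|_{L_2(E)}\tag{17}$$
for all $z\in\mathcal N$, all $P$, all unit intervals $I$, and all measurable $E\subset I$ with $|E|\ge1/N!$.

**Step 3: application to $y$.** By Birkhoff's theorem, $W(t)=\sum_P\lambda_PP$ is a convex combination of permutation matrices. Expanding the squares gives
$$\sum_P\lambda_P|Px-v|^2=V,\qquad\text{and, if }W=W^\top,\qquad\sum_P\lambda_P|Pv-x|^2=V.$$
Thus, for almost every $t$, some $P$ satisfies $|\Lambda_Py|^2\le4V+4|w|^2$. On each interval $I=[k,k+1]$, a single $P$ satisfies this inequality on a measurable set $E$ with $|E|\ge1/N!$.

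Write $y=z+e$ on $I$, where $z\in\mathcal N$ has the same state as $y$ at time $k$. Then $R(D)e=R(D)y$ with zero initial state. Hence
$$\|e^{(l)}\|_{L_2(I)}\le C\|R(D)y\|_{L_2(I)},\qquad0\le l\le n.$$
Applying (17) to $z=y-e$, we obtain
$$\int_I|p(D)y|^2\le C\int_I\big(V+|w|^2+|R(D)y|^2\big),$$
with $C$ independent of $k$. Summing over $k$ and using (16) gives $p(D)y\in L_2$. ∎

### 5.7. Proof of Theorem 4, necessity part

Suppose that $\lambda=T(\mathrm i\omega)$ is a root of unity for some real $\omega\ne0$. Its order $N$ is at least 2, since $p(\mathrm i\omega)\ne0$. Take the directed cycle $a_{j,j+1}=d$, with indices modulo $N$. Then $x_j=\operatorname{Re}(\lambda^je^{\mathrm i\omega t})$ solves $T(D)x=Wx$. This graph is weight-balanced, and it is undirected when $\lambda=-1$.

It remains to consider $T(\mathrm i\omega)=\rho e^{\mathrm i\psi}$ with $0\le\rho<1$. Choose an integer $M$ with $1-1/M>\rho$. The Fejér kernel $\sum_{|l|<M}(1-|l|/M)e^{\mathrm il\vartheta}$ is non-negative. A suitable convex combination of it with the constant 1 is a strictly positive function
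$$F(\vartheta)=\sum_{|l|<M}c_le^{\mathrm il\vartheta},\qquad c_0=1,\quad c_{\pm1}=\rho.$$
Put $N=M+1$ and $\varphi_j=\omega t+2\pi j/N$, and define
$$W_{jk}(t)=\frac1NF(\varphi_j+\varphi_k+\psi).$$
This matrix is symmetric with positive entries. Since $\sum_ke^{\mathrm il\varphi_k}=0$ for $0<|l|<N$, we have
$$\sum_kW_{jk}=1,\qquad\sum_kW_{jk}e^{\mathrm i\varphi_k}=\rho e^{-\mathrm i(\varphi_j+\psi)}.$$
Hence $a_{jk}=dW_{jk}$ for $j\ne k$ defines an admissible undirected complete graph. The non-constant periodic function $x_j=\cos\varphi_j$ satisfies
$$(Wx)_j=\rho\cos(\varphi_j+\psi)=T(D)x_j,$$
so it solves (2). ∎

## 6. Conclusions

For the agents considered here, the two dichotomy theorems of [1] hold on all admissible graphs of their respective classes exactly when $d/(p+d)$ is stable with a non-negative impulse response. In that case, approximate reciprocity together with infinite strong connectivity is necessary and sufficient for consensus dichotomy, whatever the order of the agents. Exact balance admits a larger class of agents, and this advantage is lost for every cut-balance constant $K>1$.

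The counterexamples for balanced and nearly undirected graphs may need many nodes, and the exact conditions for these classes at a fixed $N$ remain open. We have not treated delays, non-identical agents or convergence rates.
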